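\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The cost of the Gaussian likelihood for graphical selection\\
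in heavy-tailed vector autoregression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian and generalized fiducial methods for selecting the graph of a vector autoregression (VAR) are usually built on the Gaussian likelihood, and their consistency has been argued to persist under four error moments. We study how far such robustness can extend. Consider $n$ observations of a contractive VAR(1) model of dimension $p\to\infty$, with $\log p=o(n)$, boundedly many active coefficients per row, unknown error variances in a fixed range, and independent atomless errors with $q\ge4$ bounded moments. Among procedures that use the data only through a Gaussian VAR likelihood (no intercept, any fixed lag order), the minimax coefficient size needed to recover the graph is of exact order
\[
\sqrt{(\log p)/n}+p^{2/q}n^{1/q-1}\qquad\text{when } p=o(n/\log n).
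\]
The lower bound is information-theoretic, so no choice of prior or penalty avoids it. The raw data allow the order $\sqrt{(\log p)/n}$, and so does the Gaussian likelihood once $p\ge n$. It follows that, in this model, the Gaussian likelihood is rate optimal in every dimension if and only if $q\ge6$. For $q<6$ we leave open the threshold for $p$ between $n/\log n$ and $n$. The main step is a total variation bound showing that sample autocovariance matrices cannot distinguish two consecutive shocks from an edge.
\end{abstract}

\noindent{\it Keywords:} generalized fiducial inference, graph selection, minimax lower bound, model misspecification, selection consistency, vector autoregression.

\section{Introduction}\label{sec:intro}

Posterior probabilities for the graph of a VAR model are usually computed from the Gaussian likelihood, even when the data have heavy tails. \citet{WXH} give a theoretical case for this practice. They extend the $\varepsilon$-admissible subsets (EAS) approach of \citet{WH} to the VAR(1) model, and prove strong selection consistency for fixed dimension $p$ and pairwise consistency under a growth condition which at best reads $p^{30}=o(n)$. They argue that both conclusions persist for errors that are independent within and across time and have bounded fourth moments, and they regard the polynomial restriction on $p$ as the price of this robustness. How much could be gained by a better proof, a better admissibility rule or a better prior, if the Gaussian likelihood is kept?

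We answer by finding the smallest coefficient size at which any procedure based on that likelihood can recover the graph. Table~\ref{tab} gives the result for four moments and boundedly many active coefficients per row. The Gaussian likelihood loses nothing in rate up to dimension about $\sqrt n$. Beyond that point it loses a power of $n$, which approaches $n^{1/4}$. The loss then vanishes at $p=n$. With six moments there is no loss in any dimension, and no smaller number of moments has this property.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $0<a\le 1/2$ & $1/2<a<1$ & $a\ge1$\\
\midrule
all procedures & $\sqrt{(\log n)/n}$ & $\sqrt{(\log n)/n}$ & $\sqrt{(\log n)/n}$\\[2pt]
Gaussian-likelihood procedures & $\sqrt{(\log n)/n}$ & $n^{a/2-3/4}$ & $\sqrt{(\log n)/n}$\\
\bottomrule
\end{tabular}
\caption{\footnotesize Selection thresholds for $q=4$ and $p=\lfloor n^a\rfloor$, from Theorem~\ref{thm:main}.}\label{tab}
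\end{table}

Under Gaussian errors the high-dimensional theory is well developed. See \citet{Basu} and \citet{Han} for regularized estimators, and \citet{Ghosh} for strong selection consistency of a Bayesian VAR. Under finitely many moments, polynomial terms of Fuk--Nagaev type enter the error bounds of the standard estimators \citep{CXW,WuWu}, and the sample covariance matrix can fail to concentrate entrywise at the Gaussian rate \citep{Avella}. A tail condition of order six is known from the study of the largest sample correlation when $p$ is proportional to $n$ \citep{Zhou}. Truncating the data restores Gaussian rates, up to logarithmic factors, under four moments \citep{WangTsay,Xu}.

The negative results among these concern particular statistics. They leave open whether a spurious entry of an autocovariance matrix could be recognized and corrected from the other entries. The closest statement known to us about a whole class of second-order procedures is that of \citet{Rathod}. For causal discovery from independent multivariate $t_\nu$ observations, they give a sample size penalty $1+3/(\nu-4)$, which is a constant for fixed $\nu>4$. We are not aware of an earlier polynomial separation between the Gaussian sufficient statistic of a VAR model and the data themselves.

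Following the notation of \citet{WXH}, let $X^{(0)}=0$ and
\begin{equation}\label{eq:model}
X^{(t)}=AX^{(t-1)}+\Sigma^{1/2}U^{(t)}\in\R^p,\qquad t=1,\dots,n,
\end{equation}
with $\Sigma=\diag\{\sigma_1^2,\dots,\sigma_p^2\}$. The $p\times n$ matrices $\Y$, $\X$ and $\U$ have $t$th columns $X^{(t)}$, $X^{(t-1)}$ and $U^{(t)}$. The oracle graph is $G_o=\{(j,i):A_{ji}\ne0\}$.

The size of the loss has a simple explanation. A shock of size $x$ in series $i$, followed one step later by a shock of size $x$ in series $j$, adds $x^2$ to $(\Y\X')_{ji}$. So does an edge of size $x^2/n$. With $q$ moments, each shock can have probability of order $x^{-q}$. There are about $np^2$ places for the coincidence, so it occurs with $x^2$ as large as $(np^2)^{1/q}$. However, the two shocks also alter whole rows and columns of $\X\X'$ and $\Y\X'$, and they occur among the many other shocks that make a coincidence likely. When $p\ge n$, these matrices reveal every shock. The work lies in proving that when $p=o(n/\log n)$, no function of them can tell the pair of shocks from an edge.

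Section~\ref{sec:method} defines the class of procedures and the two models to be compared. Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:remarks} discusses their limits. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Fix a lag order $L\ge1$. Call $1,\dots,L$ and $n-L+1,\dots,n$ the \emph{boundary times}, and set
\[
S_\ell=\sum_{t=\ell+1}^nX^{(t)}X^{(t-\ell)\prime},\qquad
S=(S_0,\dots,S_L),\qquad
T=\big(S,\ (X^{(t)})_{t\text{ a boundary time}}\big).
\]
The Gaussian likelihood of a VAR model without intercept and of order at most $L$ depends on the data only through $T$. This holds for any error covariance matrix, whether the process is started at zero or conditioned on its first $L$ values. In particular, $T$ determines $\X\X'$, $\Y\X'$ and $\Y\Y'$.

\begin{definition}\label{def:procedure}
A procedure is a possibly randomized map from the data to a graph $\widehat G$. It is a \emph{Gaussian-likelihood procedure} if it depends on the data only through $T$.
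\end{definition}

The mode of a Gaussian VAR posterior, or a draw from it, is such a procedure for any prior, including a prior fitted by marginal likelihood. So are penalized least squares and the estimator of \citet{Han}, with given tuning constants.

The EAS mass function $r(G\mid Y)$, where $Y=\mathrm{vec}(\Y)$, is also determined by $T$. It is proportional to the integral of the likelihood times a Jacobian times an admissibility indicator. The Jacobian is the square root of a Gram determinant of regressors and scaled residuals. The indicator involves $\X\X'\otimes\Sigma^{-1}$, residual sums of squares, the candidate coefficients, and tuning constants. We only require that these constants be fixed in advance or computed from $T$ and the candidate parameters. Tuning by cross-validation is discussed after Theorem~\ref{thm:lower}.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\be_j$ for coordinate vectors, and $\TV$ for total variation distance. The letter $C$ denotes constants that may change from line to line and depend only on $L$ and on the constants $c,s,q,K$ of Section~\ref{sec:conditions}. The two rates of interest are
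\[
\gamma_n=\sqrt{\frac{\log p}{n}},\qquad \omega_n=\frac{(np^2)^{1/q}}{n}.
\]

To compare shocks with edges, regard the data as a vector $X\in\R^{np}$ with \emph{blocks} $X^{(1)},\dots,X^{(n)}$. For $1\le t<n$, let $a_t\in\R^{np}$ have a one in series 1 at time $t$, a one in series 2 at time $t+1$, and zeros elsewhere. These vectors have disjoint supports. Put $\cI=\{L+1,\dots,n-L-1\}$ and $N=|\cI|$, and let
\[
Q(\mu,u)=\text{the law of $T$ when }X\sim \mathrm N\Big(\mu,\ I+u\sum_{t\in\cI}a_ta_t'\Big).
\]
Thus $Q(M+xa_\tau,0)$ describes white noise with background shocks $M$ and one pair of consecutive shocks. Apart from boundary effects, $Q(M,u)$ has the same background shocks and an edge $A_{21}=u/(1+u)$.

\section{Theoretical results}\label{sec:theory}

\subsection{Conditions}\label{sec:conditions}

Fix $c\in(0,1)$, an integer $s\ge1$, a real number $q\ge4$, and a constant $K$ larger than the $q$th absolute moment of the standard normal law.

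\begin{condition}\label{cond:A}
The transition matrix satisfies $\|A\|_2\le c$, each of its rows has at most $s$ nonzero entries, and $|A_{ji}|\ge\beta$ for all $(j,i)\in G_o$. Also $1/2\le\sigma_j\le2$ for all $j$.
\end{condition}

\begin{condition}\label{cond:U}
The errors $U_j^{(t)}$ are independent over $j$ and $t$ and have atomless laws with mean zero, variance one and $\E|U_j^{(t)}|^q\le K$.
\end{condition}

Let $\cP(\beta)$ be the set of models \eqref{eq:model} satisfying both conditions. The spectral norm bound and the independence assumption are those of \citet{WXH}. The bound $s$ and the absence of atoms are used only for upper bounds. Our lower bounds use graphs with a single edge, so they also hold with no sparsity assumption.

\begin{condition}\label{cond:p}
As $n\to\infty$, the dimension $p=p_n$ tends to infinity and $\log p=o(n)$.
\end{condition}

\begin{definition}\label{def:threshold}
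A positive sequence $\beta_n^*$ is a \emph{selection threshold} for a family of procedures if the following hold for all sequences $\beta_n\in(0,c]$.
\begin{itemize}
\item[(a)] If $\beta_n/\beta_n^*\to\infty$, some sequence of procedures in the family has $\inf_{P\in\cP(\beta_n)}P(\widehat G=G_o)\to1$.
\item[(b)] If $\beta_n/\beta_n^*\to0$, every sequence of procedures in the family has $\inf_{P\in\cP(\beta_n)}P(\widehat G=G_o)\to0$.
\end{itemize}
\end{definition}

\subsection{Results}\label{sec:results}

The main result, Theorem~\ref{thm:main}, is assembled from three theorems. The first is non-asymptotic and says that a pair of shocks imitates an edge in the whole statistic $T$, even when other shocks are present.

\begin{theorem}[two shocks imitate an edge]\label{thm:compare}
There are constants $c_0,C_0>0$, depending only on $L$, with the following property. Let $n\ge3$, $2\le p\le c_0n/\log n$ and $0<u\le1$, and let $\tau\in[n/4,3n/4]$ be an integer. Suppose that $M\in\R^{np}$ has at most $c_0n$ nonzero blocks, none of them at a time within $C_0\log n$ of $\tau$. Then
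\[
\TV\Big(Q\big(M+\sqrt{Nu}\,a_\tau,0\big),\ Q(M,u)\Big)
\le C_0\Big\{u+u^2\log n+\frac{u\|M\|^2\log n}{n}+\frac1n\Big\}.
\]
\end{theorem}

The second theorem hides a true edge among many accidental pairs of shocks. It allows the procedure to report a list of candidate graphs.

\begin{theorem}[lower bound]\label{thm:lower}
Let $n\ge3$, $p\ge2$, $0<\beta\le c$ and $b\ge1$. Every possibly randomized list $\cG$ of at most $b$ graphs that is computed from $T$ satisfies
\[
\inf_{P\in\cP(\beta)}P(G_o\in\cG)\le
C\Big\{b\Big(\frac{\beta}{\omega_n}\Big)^q+\frac1{n\beta^2}+\beta+\frac{p\log n}{n}\Big\}.
\]
The infimum may be restricted to models with a single edge and i.i.d.\ errors from one known normal mixture, which depends on $n$ and $\beta$.
\end{theorem}

In particular, it does not help to know $|G_o|$, which appears in the default EAS tuning. The bound also covers a choice among $b$ Gaussian-likelihood procedures that is made from the raw data, as in cross-validation over a grid of $b$ tuning values.

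The third theorem supplies matching estimators. Its proof combines standard tools with the observation that, for $p\ge n$, the Gaussian likelihood determines the data up to sign. Part (ii) is of the kind proved by \citet{WangTsay}; we include a proof to obtain the exact logarithmic factor under our conditions.

\begin{theorem}[upper bounds]\label{thm:upper}
Assume Condition~\ref{cond:p}. There are estimators $\widehat A$ and $\widetilde A$ such that, uniformly over $\cP(0)$:
\begin{itemize}
\item[(i)] $\widehat A$ is a function of $(\X\X',\Y\X')$, and if $p\le n$ then $\max_{j,i}|\widehat A_{ji}-A_{ji}|=O_P(\gamma_n+\omega_n)$;
\item[(ii)] $\max_{j,i}|\widetilde A_{ji}-A_{ji}|=O_P\big(\sqrt{\log(np)/n}\big)$;
\item[(iii)] if $p\ge n$, then $\widetilde A$ is almost surely equal to a fixed function of $(\X\X',\Y\X')$.
\end{itemize}
\end{theorem}

\begin{theorem}[selection thresholds]\label{thm:main}
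Assume Condition~\ref{cond:p}. For the models defined by Conditions~\ref{cond:A} and~\ref{cond:U}:
\begin{itemize}
\item[(i)] $\gamma_n$ is a selection threshold for the family of all procedures;
\item[(ii)] if $p=o(n/\log n)$, then $\gamma_n+\omega_n$ is a selection threshold for Gaussian-likelihood procedures;
\item[(iii)] if $p\ge n$, then $\gamma_n$ is a selection threshold for Gaussian-likelihood procedures.
\end{itemize}
\end{theorem}

The thresholds do not depend on $L$, so fitting a fixed number of extra lags does not help. As an example, take $q=4$ and $\beta_n=n^{-1/3}$. Consistent selection from the Gaussian likelihood is possible for $p\ll n^{5/6}$, impossible for $n^{5/6}\ll p\ll n/\log n$, and possible again for every polynomial dimension $p\ge n$.

The first corollary translates the lower bound into a failure of strong selection consistency. It applies to the EAS distribution and to every Gaussian VAR posterior described in Section~\ref{sec:method}.

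\begin{corollary}\label{cor:posterior}
Let $p\to\infty$, $p=o(n/\log n)$ and $0<\beta_n=o(\gamma_n+\omega_n)$. For any mass function $r(\cdot\mid Y)$ on graphs that is determined by $T$, there are models $P_n\in\cP(\beta_n)$ under which $r(G_o\mid Y)\to0$ in probability.
\end{corollary}

The second corollary involves no gap in the range of $p$.

\begin{corollary}[six moments]\label{cor:six}
Let $q\ge4$. Gaussian-likelihood procedures have selection threshold $\gamma_n$ for every sequence $p_n$ satisfying Condition~\ref{cond:p} if and only if $q\ge6$.
\end{corollary}

\subsection{Standalone supporting results}\label{sec:support}

Theorem~\ref{thm:compare} is proved by expanding a characteristic function. The dimension of $S$ is of order $p^2$, so a pointwise bound on the expansion is of little use. The next two lemmas allow each term to be bounded directly in total variation.

Let $\cE$ be the space of tuples $\theta=(\theta_0,\dots,\theta_L)$ of real $p\times p$ matrices with $\theta_0$ symmetric, with the Frobenius inner product. Write $\theta_\alpha$ for coordinates in a fixed orthonormal basis. If $\varphi$ is the Fourier transform of a complex measure on $\cE$, let $\|\varphi\|_*$ be the total variation norm of that measure.

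For a homogeneous complex polynomial $F$ of degree $j$ on $\cE$, let $[F]$ be the least Euclidean norm of an array $(F_{\alpha_1\cdots\alpha_j})$ for which $F(\theta)=\sum F_{\alpha_1\cdots\alpha_j}\theta_{\alpha_1}\cdots\theta_{\alpha_j}$. This is the Bombieri norm. For $\eta>0$ and a polynomial $F$ with homogeneous parts $F_j$, put
\[
\|F\|_\eta=\sum_j\eta^j[F_j].
\]
A product of polynomials is represented by the tensor product of their arrays, so $\|\cdot\|_\eta$ is submultiplicative.

Finally, let $\Pi$ be the projection of $\R^{np}$ onto the nonboundary blocks, and set
\[
V_u=\Pi+u\sum_{t\in\cI}a_ta_t',\qquad k=\lceil6\log_2n\rceil,\qquad J=2k+1.
\]

\begin{lemma}\label{lem:smooth}
There are $c_1,C_1>0$, depending only on $L$, with the following property. Let $n\ge3$, $2\le p\le c_1n/\log n$ and $u\in[0,1]$. Let $X\sim\mathrm N(\mu,V_u)$, where at most $2c_1n$ nonboundary blocks of $\mu$ are nonzero. Put $\eta=(C_1J/n)^{1/2}$. Then, for every polynomial $F$ of degree at most $J$ and every monomial $\psi$ of degree at most two in the coordinates of $X$,
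\[
\big\|F(\theta)\,\E\big(\psi e^{\ii\langle\theta,S\rangle}\big)\big\|_*\le\|F\|_\eta\,(\E\psi^2)^{1/2}.
\]
\end{lemma}

Multiplication by $\theta_\alpha$ corresponds to differentiation of a measure. The proof places each derivative on a different conditionally independent summand of $S$, so that only Fisher information bounds are needed. For scalar convolutions this device is familiar; see \citet{BCG}.

Define the complex symmetric matrix $H=H(\theta)$ by $\ii\langle\theta,S\rangle=\frac12X'HX$. Primes denote transposition without conjugation. The matrix $H$ is linear in $\theta$ and is block Toeplitz with block bandwidth $L$.

\begin{lemma}\label{lem:words}
Let $u\in[0,1]$ and $H_j=H(V_uH)^{j-1}$. There is $C_2\ge1$, depending only on $L$, such that for all $v,w\in\R^{np}$ and $j\ge1$,
\[
[v'H_jw]\le C_2\,(C_2\sqrt p)^{j-1}\|v\|\|w\|.
\]
\end{lemma}

\section{Concluding remarks}\label{sec:remarks}

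Our results do not conflict with the theorems of \citet{WXH}, whose range of dimensions lies well below $\sqrt n$. They limit every extension of those theorems that retains the Gaussian likelihood and only four moments. For $p=o(n/\log n)$, such an extension can keep the Gaussian signal threshold only if $p=O(\sqrt n\log n)$. We do not claim that the EAS distribution itself attains the thresholds. Our selectors use $s$ and $\beta$, and the one for $p\ge n$ relies on exact matrix inversion, so it shows what information is present and is not a practical proposal.

For $q<6$ we have not determined the threshold when $p$ is at least of order $n/\log n$ but smaller than $n$. There we only know that it lies between $\gamma_n$ and $\gamma_n+\omega_n$. The logarithm arises because Lemma~\ref{lem:smooth} uses about $\log n$ groups of observations, each of size at least a multiple of $p$. The lower bound is also a minimax statement: its error law changes with $n$, and it uses the fact that the $\sigma_j$ are unknown. We have not treated a fixed law such as Student's $t$, or likelihoods with an intercept.

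\section{Appendix}

We first deduce the main theorem and its corollaries from Theorems~\ref{thm:lower} and~\ref{thm:upper}. We then prove the lower bound, starting from the two lemmas, and finally the upper bounds.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
If an estimator has entrywise error below $\beta_n/2$, thresholding it at $\beta_n/2$ recovers $G_o$. Part (a) of Definition~\ref{def:threshold} therefore follows from Theorem~\ref{thm:upper}. For (ii) use $\widehat A$, and for (iii) use $\widetilde A$. For (i), use $\widehat A$ when $p\le\sqrt n$, in which case $\omega_n\le n^{-1/2}$. Use $\widetilde A$ otherwise, in which case $\log(np)\le3\log p$.

For part (b), first let $\beta_n=o(\gamma_n)$. Consider the $p(p-1)$ models with Gaussian errors, $\Sigma=I$ and $A=\beta_n\be_j\be_i'$, $i\ne j$. Each has Kullback--Leibler divergence $(n-1)\beta_n^2/2$ from the model with $A=0$. By Fano's inequality, the average probability of correct selection is at most
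\[
\frac{n\beta_n^2/2+\log2}{\log\{p(p-1)\}}\longrightarrow0.
\]
This completes (i) and (iii). It also proves (ii) along those $n$ for which $\omega_n\le\gamma_n$.

Along the remaining $n$ we have $\beta_n=o(\omega_n)$ and $\sqrt n\,\omega_n\to\infty$. Put $\bar\beta_n=\max\{\beta_n,(\omega_n/\sqrt n)^{1/2}\}$. Then $\bar\beta_n/\omega_n\to0$ and $n\bar\beta_n^2\to\infty$. Also $\bar\beta_n\to0$, because $\omega_n\le n^{-1/4}$ for $p\le n$. Since $\cP(\bar\beta_n)\subseteq\cP(\beta_n)$, Theorem~\ref{thm:lower} with $b=1$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:posterior}]
A draw $\widehat G$ from $r(\cdot\mid Y)$ is a Gaussian-likelihood procedure with $P(\widehat G=G_o)=\E_P\,r(G_o\mid Y)$. Apply Theorem~\ref{thm:main}(ii) and Markov's inequality.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:six}]
Let $q\ge6$. If $p\le n$, then $\omega_n\le n^{3/q-1}\le n^{-1/2}$. Thresholding $\widehat A$ when $p<n$ and $\widetilde A$ when $p\ge n$ thus attains $\gamma_n$, and Theorem~\ref{thm:main}(i) gives the converse. If $q<6$, take $p=\lfloor n^a\rfloor$ with $(q-2)/4<a<1$. Then $\omega_n/\gamma_n\to\infty$, and Theorem~\ref{thm:main}(ii) shows that $\gamma_n$ is not a threshold.
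\end{proof}

In the next three proofs, $C$ depends only on $L$. The assumptions $n\ge3$ and $2\le c_1n/\log n$ force $n$ to be as large as we wish once $c_1$ is small, and likewise for $c_0$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:smooth}]
\emph{Step 1: conditionally independent summands.}
Consider the multiples $t$ of $2L+2$ such that the window $[t-L,t+L]$ lies in $[L+2,n-L-1]$, the mean $\mu$ vanishes on this window, and $\psi$ does not involve $X^{(t)}$. The windows are disjoint, so the number of such times is at least
\[
\frac{n}{2L+2}-2c_1n-4\ge\frac{n}{4L+4}.
\]
Select $J$ disjoint groups of $m=\lfloor n/\{(4L+4)J\}\rfloor$ such times. Put $\nu=m-2Lp$ and $w=\nu-p$. For $c_1$ small we have $w\ge\max\{m/2,6\}$. Different windows are at distance at least two and $V_u$ has block bandwidth one. Hence the restrictions of $X$ to the windows are i.i.d.

Let $\cF$ be generated by all blocks at unselected times, so that $\psi$ is $\cF$-measurable. Put
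\[
\beta=\frac u{1+u},\qquad A=\beta\be_2\be_1',\qquad D=\diag\{1+\beta,1+\beta,1,\dots,1\}.
\]
The only dependence among the coordinates of $X$ is within the pairs $(X_1^{(t)},X_2^{(t+1)})$, $t\in\cI$, which have variances $1+u$ and covariance $u$. Given $\cF$, the selected blocks are therefore independent, with
\[
X^{(t)}\mid\cF\ \sim\ \mathrm N\big(AX^{(t-1)}+A'X^{(t+1)},\,D\big).
\]

Fix one group. Let $O$ and $E_\ell$, for $0<|\ell|\le L$, be the $p\times m$ matrices with columns $X^{(t)}$ and $X^{(t+\ell)}$, as $t$ runs over the group. Stack the $E_\ell$ into a $2Lp\times m$ matrix $E$. Then
\begin{equation}\label{eq:O}
O=AE_{-1}+A'E_1+D^{1/2}Z,
\end{equation}
where $Z$ has i.i.d.\ standard normal entries and is independent of $\cF$. The terms of $S$ that contain a block of this group sum to
\begin{equation}\label{eq:group}
\big(OO',\ OE_{-1}'+E_1O',\ \dots,\ OE_{-L}'+E_LO'\big).
\end{equation}
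Call this quantity $S^{[h]}$ for the $h$th group. No term of $S$ contains two different selected blocks. Thus $S-\sum_hS^{[h]}$ is $\cF$-measurable, and the $S^{[h]}$ are independent given $\cF$. Moreover, the pairs $(Z,E)$ of different groups are independent unconditionally.

\emph{Step 2: a score for one group.}
Put
\[
\Omega=ZZ',\qquad B=ZE'(EE')^{-1/2},\qquad W=\Omega-BB'.
\]
By rotation invariance, given $\cF$ the matrix $B$ has i.i.d.\ standard normal entries and $W$ is an independent Wishart matrix with $\nu$ degrees of freedom and scale $I_p$. The conditional density of $(\Omega,B)$ is
\[
f(\Omega,B)\propto\det(\Omega-BB')^{(w-1)/2}\,e^{-\tr(\Omega)/2}\,1\{\Omega-BB'\succ0\}.
\]
Since $w\ge6$, this function is continuously differentiable with integrable gradient.

By \eqref{eq:O}, the quantity \eqref{eq:group} is an affine function of $(\Omega,B)$ given $E$. For $\delta\in\cE$, let $\Delta$ be the $p\times2Lp$ matrix whose blocks in positions $-\ell$ and $\ell$ are $D^{-1/2}\delta_\ell$ and $0$, for $1\le\ell\le L$. Set
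\[
\Gamma=\Delta(EE')^{-1/2},\qquad
\Delta_0=D^{-1/2}(\delta_0-\delta_1A'-A\delta_1')D^{-1/2}.
\]
Translating $(\Omega,B)$ by $(\Delta_0,\Gamma)$ adds $\delta_\ell$ to $OE_{-\ell}'$ and leaves $E_\ell O'$ unchanged, for $1\le\ell\le L$. It adds $D^{1/2}\Delta_0D^{1/2}+\delta_1A'+A\delta_1'=\delta_0$ to $OO'$. Hence it translates $S^{[h]}$ by exactly $\delta$.

Define $\rho_h\in\cE$ by letting $\langle\rho_h,\delta\rangle$ be minus the derivative of $\log f$ in the direction $(\Delta_0,\Gamma)$:
\begin{equation}\label{eq:score}
\langle\rho_h,\delta\rangle=\tfrac12\tr\big[\{I-(w-1)W^{-1}\}\Delta_0\big]+(w-1)\tr(W^{-1}B\Gamma').
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:ibp}
\E\big(\langle\rho_h,\delta\rangle e^{\ii\langle\theta,S^{[h]}\rangle}\mid\cF\big)
=\ii\langle\theta,\delta\rangle\,\E\big(e^{\ii\langle\theta,S^{[h]}\rangle}\mid\cF\big).
\end{equation}

We use the following inverse Wishart moments \citep{vonRosen}:
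\begin{gather*}
\E W^{-1}=\frac{I}{w-1},\qquad
\E W^{-2}=\frac{(\nu-1)I}{w(w-1)(w-3)},\\
\Var\tr(W^{-1}\Delta_0)=\frac{2(\tr\Delta_0)^2+2(w-1)\|\Delta_0\|_F^2}{w(w-1)^2(w-3)}.
\end{gather*}
The columns of $E$ are i.i.d.\ centered Gaussian vectors with covariance at least $I$. The first formula, applied to $EE'$, gives $\E\|\Gamma\|_F^2\le\|\Delta\|_F^2/(\nu-1)$. The two terms of \eqref{eq:score} are centered and uncorrelated, and $(\tr\Delta_0)^2\le p\|\Delta_0\|_F^2$. Therefore
\begin{equation}\label{eq:fisher}
\E\langle\rho_h,\delta\rangle^2
\le\frac{\nu-1}{2w(w-3)}\|\Delta_0\|_F^2+\frac{w-1}{w(w-3)}\|\Delta\|_F^2
\le\frac{C\|\delta\|^2}{m}\le\eta^2\|\delta\|^2,
\end{equation}
where the last inequality fixes $C_1$.

\emph{Step 3: one derivative for each group.}
By the triangle inequality we may assume that $F$ is homogeneous of degree $j\le J$. Take an array of norm $[F]$ that represents it, and put
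\[
\xi=\sum_{\alpha_1,\dots,\alpha_j}F_{\alpha_1\cdots\alpha_j}(\rho_1)_{\alpha_1}\cdots(\rho_j)_{\alpha_j}.
\]
Conditional independence and \eqref{eq:ibp} give
\[
\E\big(\psi\,\xi\,e^{\ii\langle\theta,S\rangle}\big)=\ii^jF(\theta)\,\E\big(\psi e^{\ii\langle\theta,S\rangle}\big).
\]
The left side is the Fourier transform of a measure of norm at most $\E|\psi\xi|$. Each $\rho_h$ is a function of the pair $(Z,E)$ of its own group, so the $\rho_h$ are independent. The second moment matrix of $\rho_1\otimes\cdots\otimes\rho_j$ is thus a Kronecker product, and by \eqref{eq:fisher} it is at most $\eta^{2j}I$. Hence $\E|\xi|^2\le\eta^{2j}[F]^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:words}]
Write $H=\sum_\alpha\theta_\alpha H^\alpha$. By polarization, $v'Hw$ is $\ii$ times the inner product of $\theta$ with the tuple whose $\ell$th matrix is $\sum_t(v^{(t)}w^{(t-\ell)\prime}+w^{(t)}v^{(t-\ell)\prime})$. Each such matrix has Frobenius norm at most $2\|v\|\|w\|$, so
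\begin{equation}\label{eq:bilinear}
\sum_\alpha|v'H^\alpha w|^2\le4(L+1)\|v\|^2\|w\|^2.
\end{equation}
This holds for complex vectors too. If $v$ is a coordinate vector at time $t$, only the blocks of $w$ within distance $L$ of $t$ contribute. Summing \eqref{eq:bilinear} over all coordinate vectors therefore gives
\begin{equation}\label{eq:column}
\sum_\alpha\|H^\alpha w\|^2\le4(L+1)(2L+1)\,p\,\|w\|^2.
\end{equation}
Now
\[
[v'H_jw]^2\le\sum_{\alpha_1,\dots,\alpha_j}\big|v'H^{\alpha_1}V_uH^{\alpha_2}\cdots V_uH^{\alpha_j}w\big|^2.
\]
Sum over $\alpha_1$ using \eqref{eq:bilinear}, and then over $\alpha_2,\dots,\alpha_j$ in turn using \eqref{eq:column} and $\|V_u\|_2\le3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:compare}]
Write $u_0$ for the value of $u$ in the statement, and put $x_0=\sqrt{Nu_0}$. Let $\eta$ be as in Lemma~\ref{lem:smooth}. Choose $c_0\le c_1$ so small that $C_2\eta\sqrt p\le1/2$, and $C_0$ so large that $C_0\log n\ge k(L+1)$. Then $\eta\le1$, and Lemma~\ref{lem:words} gives
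\begin{equation}\label{eq:decay}
\|v'H_jw\|_\eta\le C\eta\,2^{-j}\|v\|\|w\|.
\end{equation}

\emph{Step 1: interpolation.}
In both models the boundary blocks have the same law and are independent of the other blocks. Condition on them, and let $\widetilde M$ be $M$ with its boundary blocks replaced by their realized values. It suffices to bound the distance between the two conditional laws of $S$ and then average, using $\E\|\widetilde M\|^2=\|M\|^2+2Lp$.

For $0\le x\le x_0$, let $X\sim\mathrm N(\mu,V)$ with
\[
\mu=\widetilde M+xa_\tau,\qquad V=V_u,\qquad u=(x_0^2-x^2)/N.
\]
The endpoints of this path give the two conditional laws. Along the path Lemma~\ref{lem:smooth} applies, and $\|\mu\|^2\le R:=\|\widetilde M\|^2+2x_0^2$. Define the following functions of $\theta$ and $x$:
\[
\varphi=\E e^{X'HX/2},\qquad m_1=\E\big(Xe^{X'HX/2}\big),\qquad m_2=\E\big(XX'e^{X'HX/2}\big).
\]
Differentiate the Gaussian expectation in its mean and covariance. Since $du/dx=-2x/N$,
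\begin{equation}\label{eq:derivative}
\partial_x\varphi=a_\tau'Hm_1-\frac xN\sum_{t\in\cI}a_t'(H\varphi+Hm_2H)a_t.
\end{equation}

\emph{Step 2: a finite expansion.}
Gaussian integration by parts gives
\[
m_1=\mu\varphi+VHm_1,\qquad m_2=\mu m_1'+V\varphi+VHm_2.
\]
Put $g=H_1+\dots+H_k$, a symmetric matrix. Iterating each identity $k$ times yields
\[
Hm_1=g\mu\varphi+H_{k+1}m_1,\qquad
Hm_2=g(\mu m_1'+V\varphi)+H_{k+1}m_2.
\]
Since $H+gVH=g+H_{k+1}$, it follows that
\[
H\varphi+Hm_2H=(g+g\mu\mu'g)\varphi+H_{k+1}\varphi+g\mu m_1'H_{k+1}+H_{k+1}m_2H.
\]
Substitution in \eqref{eq:derivative} gives the exact identity
\begin{equation}\label{eq:expansion}
\partial_x\varphi=\Big\{a_\tau'g\widetilde M+\frac xN(F^{(1)}-F^{(2)})\Big\}\varphi+\mathrm{Rem},
\end{equation}
where
\begin{gather*}
F^{(1)}=\sum_{t\in\cI}(a_\tau'ga_\tau-a_t'ga_t),\qquad
F^{(2)}=\sum_{t\in\cI}(a_t'g\mu)^2,\\
\mathrm{Rem}=a_\tau'H_{k+1}m_1-\frac xN\sum_{t\in\cI}a_t'\big(H_{k+1}\varphi+g\mu m_1'H_{k+1}+H_{k+1}m_2H\big)a_t.
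\end{gather*}
Every polynomial in $\theta$ that occurs here has degree at most $2k+1=J$.

\emph{Step 3: the main terms.}
The matrix $H_j$ has block bandwidth $j(L+1)-1$. Thus $a_t'H_j$ involves only times within distance $j(L+1)$ of $t$. For $t=\tau$ and $j\le k$, these times lie in $[L+2,n-L-1]$ and $\widetilde M$ vanishes on them. Hence $a_\tau'g\widetilde M=0$.

On $[L+2,n-L-1]$ both $H$ and $V$ are block Toeplitz. For $j\le k$ it follows that $a_t'H_ja_t=a_\tau'H_ja_\tau$ for all but at most $Cj$ values of $t\in\cI$. By \eqref{eq:decay},
\[
\|F^{(1)}\|_\eta\le C\eta\sum_{j\ge1}j2^{-j}\le C\eta.
\]

Let $\mu_{t,j}$ be the restriction of $\mu$ to the times within distance $j(L+1)$ of $t$, so that $\sum_t\|\mu_{t,j}\|^2\le Cj\|\mu\|^2$. By submultiplicativity, \eqref{eq:decay} and the Cauchy--Schwarz inequality,
\[
\|F^{(2)}\|_\eta
\le C\eta^2\sum_{t}\Big(\sum_{j\ge1}2^{-j}\|\mu_{t,j}\|\Big)^2
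\le C\eta^2\sum_{j\ge1}2^{-j}\sum_t\|\mu_{t,j}\|^2
\le C\eta^2R.
\]
By Lemma~\ref{lem:smooth} with $\psi=1$, the first term on the right of \eqref{eq:expansion} has $\|\cdot\|_*$ norm at most $C(x/N)(\eta+\eta^2R)$.

\emph{Step 4: the remainder.}
Expand $m_1$ and $m_2$ into their entries, of which there are at most $(np)^2\le n^4$. The corresponding monomials $\psi$ satisfy $(\E\psi^2)^{1/2}\le C(1+R)^{1/2}$ for $m_1$, and $(\E\psi^2)^{1/2}\le C(1+R)$ for $m_2$. By \eqref{eq:decay}, the factor containing $H_{k+1}$ in each term has $\|\cdot\|_\eta$ norm at most $C2^{-k}$. Also $\|a_t'g\mu\|_\eta\le CR^{1/2}$, and each entry of $Ha_t$ has norm at most $C$. Lemma~\ref{lem:smooth} gives
\[
\|\mathrm{Rem}\|_*\le Cn^42^{-k}\big\{(1+R)^{1/2}+x(1+R)\big\}.
\]
Since $2^{-k}\le n^{-6}$ and $x_0^2\le nu_0\le n$, the integral of the right side over $[0,x_0]$ is at most
\[
Cn^{-2}\{1+x_0^2(1+R)\}\le C(1+u_0R)/n.
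\]

\emph{Step 5: conclusion.}
Let $\Phi$ be a Schwartz function on $\cE$ with $|\Phi|\le1$. By \eqref{eq:derivative}, $\partial_x\varphi$ grows at most polynomially in $\theta$, uniformly in $x$. Fourier inversion therefore gives $|\partial_x\E\Phi(S)|\le\|\partial_x\varphi\|_*$. Integrate over $x$, using $\int_0^{x_0}(x/N)\,dx=u_0/2$, and take the supremum over $\Phi$. The two conditional laws are at total variation distance at most
\[
C\big\{u_0\eta+u_0\eta^2R+(1+u_0R)/n\big\}.
\]
Finally, $\E R\le\|M\|^2+2Lp+2nu_0$, while $\eta^2\le C(\log n)/n$ and $p\log n\le c_0n$. Averaging gives the stated bound, after enlarging $C_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may assume that $p\log n\le c_0n$ and $n^{-1/2}\le\beta\le\omega_n$, since otherwise the right side exceeds one for $C$ large. Then $n$ is large and $\beta\le n^{-1/4}\le1/2$.

\emph{Step 1: the models.}
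Let $Z$ be standard normal, and put
\[
u=\frac\beta{1-\beta},\qquad x=\sqrt{Nu},\qquad
\kappa=\min\big\{1,\big(K^{1/q}-(\E|Z|^q)^{1/q}\big)^q\big\},\qquad\pi=\kappa x^{-q}.
\]
Then $u\le2\beta\le1$ and $1\le n\beta/2\le x^2\le2n\beta$. Since $q\ge4$,
\begin{equation}\label{eq:pi}
\pi\le x^{-4},\qquad n\pi\le\frac4{n\beta^2}.
\end{equation}
Let $B$ be independent of $Z$, equal to $1$ and to $-1$ with probability $\pi/2$ each, and zero otherwise. Put $v^2=1+\pi x^2\in[1,2]$. Take i.i.d.\ copies of $(Z,B)$ and let
\[
U_j^{(t)}=\big(Z_j^{(t)}+xB_j^{(t)}\big)/v.
\]
By Minkowski's inequality these errors satisfy Condition~\ref{cond:U}.

Let $P_0$ be the model with $A=0$ and $\Sigma=v^2I$. For $i\ne j$, let $P_{ji}$ be the model with $A=\beta\be_j\be_i'$, with $\sigma_i^2=v^2(1+u)$ and $\sigma_j^2=v^2(1+\beta)$, and with all other variances equal to $v^2$. Then $P_{ji}\in\cP(\beta)$. For integers $\tau\in[n/4,3n/4]$, define the event
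\[
E_{ji,\tau}=\big\{B_i^{(\tau)}=B_j^{(\tau+1)}=1\big\}.
\]

\emph{Step 2: an edge resembles a coincidence.}
We claim that the laws of $T$ under $P_{ji}$ and under $P_0(\,\cdot\mid E_{ji,\tau})$ are at total variation distance at most
\begin{equation}\label{eq:claim}
\epsilon_n:=C\Big\{\frac1{n\beta^2}+\beta+\frac{p\log n}n\Big\}.
\end{equation}
By symmetry take $i=1$ and $j=2$. Let $M\in\R^{np}$ be the array of shocks $xB$, with series 1 and 2 replaced by zero. It has the same law under both measures. Under each measure, series 1 and 2 contain no shocks beyond those imposed by the conditioning, except on an event of probability at most $2n\pi$ that is independent of $M$ and of the normal variables.

Off this event and given $M$, the statistic $T$ has law $Q(M+xa_\tau,0)$ under $P_0(\,\cdot\mid E_{21,\tau})$. Under $P_{21}$ the data are then Gaussian with mean $M$. The identity $\beta(1+u)=u$ shows that, for $1\le t<n$, the pairs $(X_1^{(t)},X_2^{(t+1)})$ are independent with variances $1+u$ and covariance $u$. The remaining coordinates $X_2^{(1)}$ and $X_1^{(n)}$ have variances $1+\beta$ and $1+u$. So the covariance matrix differs from $I+u\sum_{t\in\cI}a_ta_t'$ by at most $Cu$ in Frobenius norm. Both matrices are at least $I$, so the Kullback--Leibler divergence between the two Gaussian laws is at most $Cu^2$. By Pinsker's inequality, the law of $T$ is within $Cu$ of $Q(M,u)$.

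By Markov's inequality and a union bound, $M$ violates the hypotheses of Theorem~\ref{thm:compare} with probability at most
\[
p\pi/c_0+(2C_0\log n+1)p\pi\le Cn\pi.
\]
By \eqref{eq:pi}, $\E\|M\|^2\le np\pi x^2\le np/x^2$, and therefore
\[
\frac{u\,\E\|M\|^2\log n}{n}\le\frac{p\log n}{N}.
\]
Also $u^2\log n\le C\beta$, because $\beta\le n^{-1/4}$. Averaging Theorem~\ref{thm:compare} over $M$ and using \eqref{eq:pi} proves the claim.

\emph{Step 3: counting coincidences.}
Let $W_{ji}$ be the number of integers $\tau\in[n/4,3n/4]$ for which $E_{ji,\tau}$ occurs. It is binomial, with a mean $\lambda$ satisfying $n\pi^2/12\le\lambda\le n\pi^2$. Let $\chi_{ji}$ be the indicator that $\cG$ contains the graph $\{(j,i)\}$. Averaging the claim over $\tau$ gives
\[
P_{ji}(G_o\in\cG)\le\epsilon_n+\lambda^{-1}\E_0(W_{ji}\chi_{ji}).
\]
Now $W_{ji}\chi_{ji}\le\chi_{ji}+W_{ji}(W_{ji}-1)$ and $\E_0\{W_{ji}(W_{ji}-1)\}\le\lambda^2$. Since $\sum_{i\ne j}\chi_{ji}\le b$,
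\[
\frac1{p(p-1)}\sum_{i\ne j}P_{ji}(G_o\in\cG)\le\epsilon_n+\lambda+\frac b{\lambda p(p-1)}.
\]
By \eqref{eq:pi}, $\lambda\le4/(n\beta^2)$. Finally,
\[
\lambda p(p-1)\ge\frac{\kappa^2np^2}{24\,(2n\beta)^q}=\frac{\kappa^2}{24\cdot2^q}\Big(\frac{\omega_n}\beta\Big)^q,
\]
which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
All bounds below are uniform over $\cP(0)$. For a unit vector $v$, the variable $v'X^{(t)}$ is a linear combination of the errors whose squared coefficients sum to at most $4/(1-c^2)$. The Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:moment}
\E|v'X^{(t)}|^q\le C.
\end{equation}

\emph{Step 1: the design.}
We use the small-ball method \citep{Mendelson}. Given the past, $v'X^{(t)}$ is a constant plus a centered variable with variance at least $1/4$ and fourth moment at most $C$. Its conditional fourth moment is thus at most $C$ times the square of its conditional second moment. By the Paley--Zygmund inequality there is a constant $\kappa_0\in(0,1)$ such that $|v'X^{(t)}|\ge2\kappa_0$ with conditional probability at least $3\kappa_0$, for all $t\ge1$. By Azuma's inequality, at least $\kappa_0n$ of the times $1,\dots,n-1$ have this property, except with probability $e^{-n/C}$.

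Let $\cV$ be a net of mesh $(np)^{-3}$ in the set of $2s$-sparse unit vectors, with $\log|\cV|\le C\log(np)=o(n)$. Take a union bound over $\cV$, and bound $\sum_t\|X^{(t-1)}\|$ by Markov's inequality. With probability tending to one,
\begin{equation}\label{eq:design}
\sum_{t=1}^n\|X^{(t-1)}\|\le(np)^2
\quad\text{and}\quad
\#\{t\le n:|v'X^{(t-1)}|\ge\kappa_0\}\ge\kappa_0n
\end{equation}
for every $2s$-sparse unit vector $v$. Here the first inequality is used to pass from the net to all such $v$.

\emph{Step 2: part (i).}
Let the $j$th row of $\widehat A$ minimize $a'\X\X'a-2\be_j'\Y\X'a$ over $s$-sparse vectors $a$, and let $d$ be its error. Comparison with the true row gives, on the event \eqref{eq:design},
\[
\kappa_0^3n\|d\|^2\le\|\X'd\|^2\le2\sigma_j\be_j'\U\X'd\le4\sqrt{2s}\,\|d\|\max_{j,i}|(\U\X')_{ji}|.
\]
It remains to show that the maximum is $O_P(n\gamma_n+n\omega_n)$. We follow the truncation argument of \citet{FN}.

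Each row of $\X$ is the image of the errors under a linear map of rank at most $n$ and norm at most $2/(1-c)$. Its squared norm is a quadratic form in independent variables with bounded fourth moments, and so has mean and variance at most $Cn$. Fix a large $\lambda$ and put $y=(\lambda np^2)^{1/q}$. By Chebyshev's inequality, $p\le n$ and \eqref{eq:moment}, with probability at least $1-C/\lambda$ we have, for all $i$ and $j$,
\begin{equation}\label{eq:good}
\sum_t\big(X_i^{(t-1)}\big)^2\le\lambda n,\qquad
\sum_t\big|X_i^{(t-1)}\big|^q\le\lambda np,\qquad
\max_t\big|U_j^{(t)}X_i^{(t-1)}\big|\le y.
\end{equation}

For $z>0$ and real $D$,
\[
e^{z\min(D,y)}\le1+zD+e^qz^2D^2+e^{zy}y^{-q}|D|^q.
\]
When $z\min(D,y)\le q$ this follows from Taylor's formula. Otherwise it holds because $\xi^{-q}e^\xi$ increases on $[q,\infty)$. Apply it to the martingale differences $D_t=\pm U_j^{(t)}X_i^{(t-1)}$, with a fixed sign. Successive conditioning gives
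\[
\E\exp\Big\{\sum_t\Big(z\min(D_t,y)-e^qz^2\big(X_i^{(t-1)}\big)^2-Ke^{zy}y^{-q}\big|X_i^{(t-1)}\big|^q\Big)\Big\}\le1.
\]
Take $z=\min\{\gamma_n,(\log p)/y\}$, so that $e^{zy}\le p$. On the event \eqref{eq:good}, the subtracted terms sum to at most $e^q\lambda\log p+K$. By Markov's inequality and a union bound, the probability that \eqref{eq:good} holds and
\[
\max_{j,i}|(\U\X')_{ji}|>\frac{(e^q\lambda+3)\log p+K}{z}
\]
is at most $2/p$. Since $(\log p)/z=\max\{n\gamma_n,\lambda^{1/q}n\omega_n\}$, part (i) follows.

\emph{Step 3: part (ii).}
We clip the residuals, in the spirit of \citet{Catoni}. Let $\zeta=\sqrt{n/\log(np)}$, which tends to infinity, and let $\phi$ be the projection of $\R$ onto $[-\zeta,\zeta]$. With $\sign(0)=0$, define
\[
\Psi_j(a)=\max_{v\in\cV}\Big|\sum_{t=1}^n\sign\big(v'X^{(t-1)}\big)\,\phi\big(X_j^{(t)}-a'X^{(t-1)}\big)\Big|.
\]
Let the $j$th row $\widetilde a$ of $\widetilde A$ be the lexicographically first minimizer of $\Psi_j$ over $s$-sparse vectors of norm at most one.

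Let $a^0$ be the true row and put $e_t=\sigma_jU_j^{(t)}$. Then $|\E\phi(e_t)|\le4/\zeta$. After $\phi(e_t)$ is centered, each sum in $\Psi_j(a^0)$ is a martingale with increments bounded by $2\zeta$ and predictable variance at most $4n$. By the inequality of \citet{Freedman}, its absolute value exceeds $\xi>0$ with probability at most $2\exp\{-\xi^2/(8n+4\zeta\xi/3)\}$. Hence, with probability tending to one,
\[
\Psi_j(a^0)\le C\sqrt{n\log(np)}\quad\text{for all }j.
\]
Also $P(|e_t|>\zeta/2)\le16/\zeta^2\to0$. By Hoeffding's inequality, with probability tending to one every row has $|e_t|>\zeta/2$ for at most $\kappa_0n/2$ values of $t$.

Work on these events and \eqref{eq:design}. Suppose that $\varrho=\|a^0-\widetilde a\|$ is positive, and note that $\varrho\le2$. Choose $v\in\cV$ nearest to $(a^0-\widetilde a)/\varrho$. Each term of
\[
\sum_t\sign\big(v'X^{(t-1)}\big)\big\{\phi\big(e_t+\varrho\,v'X^{(t-1)}\big)-\phi(e_t)\big\}
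\]
is nonnegative. Once $\zeta\ge4$, the term is at least $\kappa_0\varrho$ whenever $|v'X^{(t-1)}|\ge\kappa_0$ and $|e_t|\le\zeta/2$. The sum is therefore at least $\kappa_0^2\varrho n/2$. Since $\phi$ is $1$-Lipschitz, \eqref{eq:design} shows that the sum is at most
\[
\Psi_j(\widetilde a)+\Psi_j(a^0)+\frac2{np}\le2\Psi_j(a^0)+1.
\]
Thus $\varrho\le C\sqrt{\log(np)/n}$ in every row.

\emph{Step 4: part (iii).}
Let $p\ge n$. Given the past, $X^{(t)}$ lies in any given hyperplane with probability zero, because the errors are independent and atomless. So $X^{(1)},\dots,X^{(n)}$ are almost surely linearly independent. With $+$ denoting the Moore--Penrose inverse, it follows that
\[
X^{(t)\prime}(\X\X')^+X^{(t')}=1\{t=t'\},\qquad1\le t,t'<n.
\]
Hence the matrix $A^*=\Y\X'(\X\X')^+$ satisfies $A^*X^{(t)}=X^{(t+1)}$ for $1\le t<n$, and
\[
\X\X'-A^*\X\X'A^{*\prime}=X^{(1)}X^{(1)\prime}-X^{(n)}X^{(n)\prime}.
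\]
The range of this matrix meets the range of $\X\X'$ exactly in the line through $X^{(1)}$. The normalization $X^{(1)\prime}(\X\X')^+X^{(1)}=1$ then determines $X^{(1)}$ up to sign, and repeated application of $A^*$ recovers all the data up to that common sign. The functions $\Psi_j$ do not change when all the data change sign. Thus $\widetilde A$ is determined by $(\X\X',\Y\X')$.
\end{proof}

\end{document}
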